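# Semi-Supervised Classification with the Graph Laplacian: When a Flat Predictor Can Be Thresholded

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many labels and infinitely many unlabeled points, Laplacian regularization returns an almost constant function. Nadler, Srebro and Zhou observed that thresholding this function often classifies well anyway, and asked why. We give an answer for two classes in $\mathbb R^d$ and a fixed bandwidth $\sigma$. On a doubly stochastic version of the Gaussian graph, if both classes satisfy a log-Sobolev inequality, one label per class gives an expected error of $O(\log d)$ times the Bayes error of the data blurred at scale $\sigma$. For two equally likely unit Gaussians with means $2\mu$ apart and $d\to\infty$, the error drops from $1/2$ to $0$ at $\mu^2\sim2(1+\sigma^2)\log\log d$ on this graph, and at $\mu^2\sim(1+\sigma^2/2)\log\log d$ on the usual one. On the usual graph this success is fragile: for certain non-Gaussian features and one label per class, no threshold beats chance while $\mu=o(d^{1/4})$. Finally, iterating the Laplacian $\log d$ times removes the factor $\log d$ from the bound, and $o(\log d)$ iterations do not. The statements on iteration concern the population predictor, which we identify with the large-sample limit when the support is bounded.

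## 1 Introduction and Setup

This paper is about the classification error of Laplacian regularization [15] for semi-supervised learning (SSL), when the labels are few and the unlabeled data unlimited. Nadler, Srebro and Zhou [12] showed that the predictor then flattens to a constant, with a spike at each label. Yet in their experiments, which include two Gaussians in twenty dimensions with one label each, a well-chosen threshold still separated the classes. They left open how to explain and characterize this, and whether the iterated Laplacian is appropriate for SSL.

The shape of the flat predictor is now understood. After centering, it is a combination of Green's functions [14]. The same idea underlies Poisson learning [3], whose continuum limit was established in [2]. These results do not say when the level sets of that combination separate the classes. Related guarantees concern a growing number of labels [4], other estimators on perturbations of a disconnected graph [8], or personalized PageRank on a finite graph [16]. In high dimension, with a sample size proportional to $d$, Laplacian regularization gains almost nothing from unlabeled data [11].

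We bound the degree-weighted error by the ratio of a mixing time within a class to the exit time from it (Section 3). On a doubly stochastic graph this is the ordinary error. We then locate the transition between success and failure for two Gaussians (Section 4), and show that without normalization the method can fail on very well separated classes (Section 5).

Our setup is the following. The pair $(X,Y)\in\mathbb R^d\times\{-1,1\}$ has class densities $p_\pm$ and marginal density $p$. The classes may overlap. We fix labels $y_1,\dots,y_l$, containing both values, and draw $x_i\sim p_{y_i}$ independently. The unlabeled points $x_{l+1},\dots,x_n$ are i.i.d. from $p$. The bandwidth $\sigma>0$ is fixed, and the limit $n\to\infty$ always precedes any limit in $d$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 The Shape of the Flat Predictor

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id})$. We consider two similarities:

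$$W(x,x')=e^{-\|x-x'\|^2/2\sigma^2}\qquad\text{and}\qquad W(x,x')=\int\frac{\varphi(z-x)\varphi(z-x')}{(p*\varphi)(z)}\,dz. \tag{1}$$

The first is the *Gaussian graph* used in [12]. We call the second the *balanced graph*. It is a continuous version of the anchor graph of [10]. For either one, put

$$D(x)=\int W(x,x')p(dx'),\qquad V=\int D\,dp,\qquad \pi=\frac{D\,p}{V},\qquad P(x,dx')=\frac{W(x,x')}{D(x)}\,p(dx').$$

The random walk $P$ is reversible with respect to $\pi$, and is positive semidefinite because $W$ is. Let $k_t(x,\cdot)$ be the density of $P^t(x,\cdot)$ with respect to $\pi$, so that $k_1(x,x')=VW(x,x')/(D(x)D(x'))$. On the balanced graph $D\equiv1$ and $\pi=p$. A step of its walk adds Gaussian noise to the current point and then samples from the posterior.

A subscript $n$ indicates that $p$ is replaced by the empirical measure $p_n$. Laplacian regularization of integer order $m\ge1$ is

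$$\hat y=\arg\min_f\ \langle f,(\mathrm{Id}-P_n)^mf\rangle_{\pi_n}\qquad\text{subject to}\quad f(x_i)=y_i,\ i\le l. \tag{2}$$

For $m=1$ the objective is a multiple of $\sum_{i,j}W_n(x_i,x_j)(f(x_i)-f(x_j))^2$, so this is the method of [15]. We threshold $\hat y$ at its degree-weighted mean $\theta_n=\pi_n(\hat y)$.

**Limit of the Rescaled Predictor**

Let $w_t=\binom{t+m-1}{t}$, so that $\sum_{t\ge0}w_tz^t=(1-z)^{-m}$. Define

$$\bar y=\frac{\sum_{i\le l}D(x_i)y_i}{\sum_{i\le l}D(x_i)},\qquad c_i=\frac{D(x_i)}V(y_i-\bar y),\qquad F(x)=\sum_{t\ge1}w_t\sum_{i\le l}c_i\,k_t(x,x_i). \tag{3}$$

We call $F$ the population predictor. Each $c_i$ has the sign of $y_i$, and $\sum c_i=0$. Hence $F=\sum_ic_iG(\cdot,x_i)$ whenever the Green's function $G=\sum_{t\ge1}w_t(k_t-1)$ converges. The next theorem is the form of the known representation that we need.

**Theorem 1.** *Take either graph. Suppose that $m=1$, or that $p$ has bounded support. Almost surely, $n(\hat y-\theta_n)$ agrees on the unlabeled points with a continuous function $F_n$, where the $F_n$ are uniformly bounded and converge to $F$ locally uniformly.*

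*Proof.* Almost surely $p_n\to p$ weakly, and then $W_n\to W$ and $D_n\to D$ locally uniformly. For the balanced graph this follows by dominated convergence, because $(p_n*\varphi)(z)\ge ce^{-C\|z\|}\varphi(z)$. Consequently $\pi_n\to\pi$ weakly, and $P_n(\xi_n,\cdot)\to P(\xi,\cdot)$ weakly whenever $\xi_n\to\xi$. If also $\xi_n'\to\xi$, then $\|P_n(\xi_n,\cdot)-P_n(\xi_n',\cdot)\|_{TV}\to0$, since these measures are tight and their densities are uniformly close on compact sets.

Almost surely each labeled point $x_i$ is interior to the convex hull of the support. So there are finitely many balls of positive mass such that $x_i$ is in the convex hull of any choice of one point $x'$ from each ball. For bounded $x'$, the function $\log\varphi(z-x')$ is affine in $x'$ up to a bounded term. Therefore $\varphi(z-x_i)\le C\sum_{x'}\varphi(z-x')$ for all $z$. Average over choices of sample points, and let $K$ be a large closed ball. For both graphs and large $n$ we get

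$$W_n(x,x_i)/D_n(x)\le C\,P_n(x,K)\qquad\text{for all }x. \tag{4}$$

Suppose now that $\pi_n(h_n)=0$ and $|h_n|\le C_1P_n(\cdot,K)$. Let $g_n$ solve $g_n=h_n+P_ng_n$ with $\pi_n(g_n)=0$. Let $\eta\ge1$ be the first positive time at which the walk $X_t$ of $P_n$ visits $K$. Since $\mathbb E_x\sum_{t<\eta}P_n(X_t,K)=1$, we have
$$|g_n(x)-\mathbb E_xg_n(X_\eta)|\le C_1.$$
For any two starting points in $K$, the laws of $X_\eta$ overlap by at least $c$, as the first step already shows. Thus $\operatorname{osc}_Kg_n\le(1-c)\operatorname{osc}_Kg_n+2C_1$, and it follows that $\|g_n\|_\infty\le CC_1$.

If the $h_n$ are also continuous and converge locally uniformly to $h$, the $g_n$ are equicontinuous. Any subsequential limit $g$ is bounded and satisfies $g=h+Pg$ and $\pi(g)=0$. Since $k_1>0$, the Markov chain ergodic theorem gives $P^tg\to0$ pointwise. Hence $g_n\to\sum_{t\ge0}P^th$ locally uniformly. If the support is bounded, we take $K$ to contain it. Then $P_n(\cdot,K)=1$, the series converge geometrically, and the argument can be repeated with $g_n$ in place of $h_n$.

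The minimizer of (2) satisfies $(\mathrm{Id}-P_n)^m\hat y=b$, where $b$ is supported on the labeled points and $\pi_n(b)=0$. With inverses taken on functions of mean zero,

$$\hat y-\theta_n=b+\frac{F_n}{n},\qquad F_n=\sum_{j=1}^m(\mathrm{Id}-P_n)^{-j}h_n,\qquad h_n=\sum_{i\le l}b(x_i)\frac{W_n(\cdot,x_i)}{D_n}.$$

By (4), $\|F_n\|_\infty\le C\|b\|_\infty$. The constraints and $\pi_n(b)=0$ then give $\theta_n\to\bar y$ and $b(x_i)\to y_i-\bar y$. So $h_n\to\sum c_ik_1(\cdot,x_i)$, and the identity $\sum_{j=1}^m\binom{t+j-1}{t}=w_{t+1}$ yields (3). $\square$

Conditionally on the labeled points, define

$$\mathrm{err}=\Pr[YF(X)\le0],\qquad \mathrm{err}^*=\inf_\theta\Pr[Y(F(X)-\theta)<0].$$

In the setting of Theorem 1, the fraction of unlabeled points misclassified at the threshold $\theta_n$ is asymptotically at most $\mathrm{err}$. The fraction misclassified at the best threshold in hindsight is asymptotically at least $\mathrm{err}^*$. Our upper bounds are for $\mathrm{err}$ and our lower bounds for $\mathrm{err}^*$. When $m\ge2$ and the support is unbounded, they are statements about (3) only.

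## 3 Exit Times, Mixing Times and the Error

Let the walk carry the hidden class of its current point. Its state is then $(x,y)$, its stationary law $\pi$ is the law of $(X,Y)$ reweighted by $D/V$, and its transition densities are still $k_t$. Norms and inner products refer to $\pi$. Write $\pi_\pm$ for the class-conditional laws and $\kappa$ for the smaller class mass. Three quantities govern the error:

- The exit probability $\varepsilon=\Pr[Y_0\ne Y_1]$ of the stationary walk.
- A contraction coefficient $\rho$ within the classes, meaning that $\mathrm{KL}(\nu P\,\|\,\pi_yP)\le\rho\,\mathrm{KL}(\nu\,\|\,\pi_y)$ for both $y$ and all probability measures $\nu$.
- The mutual information $I$ between two consecutive states of the stationary walk.

Put

$$\tau=\frac1{1-\rho}\Big(1+\frac{\log(e+I)}m\Big). \tag{5}$$

For $m=1$, this is the time needed to contract the information $I$ about the starting point to a constant. The exit time is of order $1/\varepsilon$.

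### 3.1 The Slow Eigenfunction

Let $\bar h$ be the conditional expectation of $h$ given the class, and let $\mathcal E(h)=\langle h,h-Ph\rangle$. Let $\gamma$ be the spectral gap of $P$, and $\lambda=1-\gamma$. Let $\chi$ be the function of $y$ with mean zero, variance one and the sign of $y$. Note that $\sqrt\kappa\le|\chi|\le1/\sqrt\kappa$.

**Lemma 2.** *Suppose that for some $A\ge1$,*
$$\|h-\bar h\|_2^2\le A\,\mathcal E(h)\qquad\text{for all }h. \tag{6}$$
*Then $\varepsilon/(3A)\le\gamma\le\varepsilon/\kappa$. If $A\gamma<1$, then $\lambda$ is an eigenvalue with a unit eigenfunction $\psi$ such that $\|\psi-\chi\|_2^2\le2A\gamma$, and $P$ has norm at most $1-1/A$ on $\{1,\psi\}^\perp$.*

*Proof.* We have $\mathcal E(\chi)=\varepsilon/(2\kappa(1-\kappa))\in[2\varepsilon,\varepsilon/\kappa]$, which bounds $\gamma$ from above. If $h$ has mean zero, then $\bar h=\beta\chi$, and
$$|\beta|\,\mathcal E(\chi)^{1/2}\le\mathcal E(h)^{1/2}+\|h-\bar h\|_2\le2(A\mathcal E(h))^{1/2}.$$
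So $\|h\|_2^2=\beta^2+\|h-\bar h\|_2^2\le(3A/\varepsilon)\mathcal E(h)$.

By (6), $h\mapsto\bar h$ is injective on the spectral subspace of $(1-1/A,1]$, which therefore has dimension at most two. Choose the sign of $\psi$ so that $\beta=\langle\psi,\chi\rangle\ge0$. Then $\|\psi-\chi\|_2^2\le2(1-\beta^2)\le2A\gamma$. $\square$

Estimates of this kind are standard in spectral clustering [13], and they account for the success of eigenvector methods [1]. They do not suffice here. The Green's function contains every eigenfunction, and $\|k_1(\cdot,x)\|_2$ can be exponentially large in $d$. We replace this norm by entropy.

### 3.2 The Error Bound

**Theorem 3.** *Take either graph and any $m\ge1$, and suppose that $\rho<1$ and $I<\infty$. Then $G$ converges in $L^1(\pi\otimes\pi)$, and independent states $(X,Y),(X',Y')\sim\pi$ satisfy*
$$\Pr[\,YY'G(X,X')\le0\,]\le C\varepsilon\tau .$$
*On the balanced graph, $\mathbb E\,\mathrm{err}\le C\varepsilon\tau$ for any number of labels. The constant $C$ depends only on $\kappa$.*

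*Proof.* For a probability density $f$, write $\operatorname{Ent}f=\int f\log f\,d\pi$. Then $I=\int\operatorname{Ent}k_1(\cdot,a)\,\pi(da)$. Split $f\pi$ and $\pi$ according to the class. The chain rule and the data processing inequality give

$$\operatorname{Ent}Pf\le\operatorname{Ent}\bar f+\rho\,(\operatorname{Ent}f-\operatorname{Ent}\bar f). \tag{7}$$

Take $f=1+\delta h$, with $h$ bounded and of mean zero, and let $\delta\to0$. We obtain
$$(1-\rho)\|h-\bar h\|_2^2\le\|h\|_2^2-\|Ph\|_2^2\le2\mathcal E(h).$$
So (6) holds with $A=2/(1-\rho)$. Also $\operatorname{Ent}\bar f\le H:=\log(1/\kappa)$, so iterating (7) gives

$$\operatorname{Ent}P^tf\le H+\rho^t\operatorname{Ent}f. \tag{8}$$

*Step 1: a contraction inequality.* We use the two-norm method of Doeblin and Fortet [7], with the norm
$$\|g\|_*=\sup_f\frac{\langle f,|g|\rangle}{1+\operatorname{Ent}f}.$$
The supremum is over probability densities of finite entropy. By (8), $\|P^tg\|_*\le(1+H)\|g\|_*$ for all $t$.

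Let $s=\lceil A\rceil$ and $N=e^{4(1+H)}$, so that $\rho^s\le1/4$. Given $f$, let $f'=f\mathbf 1_{f>N}$ have mass $\delta$. Since $u\log u\ge-1/e$, we have $\int f'\log f\,d\pi\le\operatorname{Ent}f+1/e$. Hence both $\delta\log N$ and $\delta\operatorname{Ent}(f'/\delta)$ are at most $1+\operatorname{Ent}f$. If $\delta>0$, applying (8) to $f'/\delta$ gives
$$\langle f',P^s|g|\rangle\le\big(\delta(1+H)+\rho^s(1+\operatorname{Ent}f)\big)\|g\|_*\le\tfrac12(1+\operatorname{Ent}f)\|g\|_*.$$
Moreover $\langle f-f',P^s|g|\rangle\le N\|g\|_2$. Therefore

$$\|P^sg\|_*\le\tfrac12\|g\|_*+N\|g\|_2. \tag{9}$$

Since $k_1>0$, we have $\varepsilon>0$, and so $\gamma>0$ by Lemma 2. Iterating (9) shows that $\|P^tg\|_*$ decays geometrically, uniformly over $g$ of mean zero with $|g|\le2$. We also have

$$|P^tg(a)|\le(1+\operatorname{Ent}k_1(\cdot,a))\,\|P^{t-1}g\|_*. \tag{10}$$

Taking the supremum over $g$ and integrating in $a$ shows that $\|k_t-1\|_{L^1(\pi\otimes\pi)}$ decays geometrically. So $G$ converges.

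*Step 2: removing the slow eigenfunction.* We may assume that $\varepsilon\tau$ is below a small constant depending on $\kappa$, as otherwise the bounds are trivial. Then $A\gamma$ is small, $\lambda^s\ge3/4$, and $\langle\chi,\psi\rangle\ge1/2$.

The functions $g_j=\lambda^{-js}P^{js}\chi$ satisfy $\|g_j\|_2\le1$, and by (9), $\|g_{j+1}\|_*\le\frac23\|g_j\|_*+\frac43N$. They converge in $L^2$ to $\langle\chi,\psi\rangle\psi$. Fatou's lemma gives $\|\psi\|_*\le C$.

For $|h|\le1$, put $g=h-\langle h,1\rangle-\langle h,\psi\rangle\psi$. Then $\|g\|_*\le C$, and $\|P^{js}g\|_2\le2^{-j}$ by Lemma 2. By (9), $\|P^tg\|_*\le Ce^{-ct/A}$. Now let
$$r_t(x,a)=k_t(x,a)-1-\lambda^t\psi(x)\psi(a).$$
Since $\langle r_t(\cdot,a),h\rangle=P^tg(a)$, inequality (10) and the triangle inequality give

$$\|r_t\|_{L^1(\pi\otimes\pi)}\le\min\{3,\ C(1+I)e^{-ct/A}\}. \tag{11}$$

*Step 3: summation.* Let $\beta=\min\{1,m/\log(e+I)\}$. The right side of (11) is at most $C(1+I)^\beta e^{-\beta ct/A}$, and $(1+I)^\beta\le e^m$. Hence
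$$\sum_{t\ge1}w_t\|r_t\|_1\le Ce^m(1-e^{-\beta c/A})^{-m}\le(C\tau)^m.$$
We have $G=(\gamma^{-m}-1)\,\psi\otimes\psi+\sum_tw_tr_t$. By Lemma 2 we can therefore write

$$\gamma^mG=\chi\otimes\chi+U+U',\qquad\|U\|_1\le(C\gamma\tau)^m\le C\varepsilon\tau,\qquad\|U'\|_2^2\le CA\gamma\le C\varepsilon\tau. \tag{12}$$

The first term has the sign of $YY'$ and modulus at least $\kappa$. The inequalities of Markov and Chebyshev prove the first bound.

On the balanced graph $c_i$ depends only on the label values, and is constant within each class. So $F$ is a positive multiple of the average of $G(\cdot,x_i)$ over the positive labels, minus its average over the negative ones. Each labeled state has density at most $1/\kappa$ with respect to $\pi$. Averaging (12) over the labels and applying the same two inequalities proves the second bound. $\square$

The sign of the Green's function thus tells whether two points belong to the same class. In [12], flatness is attributed to the walk mixing over the whole graph before it hits a label. Thresholding depends on a different comparison: the walk must mix within a class before it leaves that class. Both conditions can hold at once. A similar ratio of time scales governs local clustering by PageRank [16].

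### 3.3 Classes in $\mathbb R^d$

A law satisfies a log-Sobolev inequality with constant $B$ if $\mathbb E[h^2\log h^2]\le2B\,\mathbb E\|\nabla h\|^2$ for all smooth $h$ with $\mathbb Eh^2=1$. Examples include strongly log-concave laws, their bounded perturbations and Lipschitz images, and products of these [9]. Let $\varepsilon_\sigma$ be the Bayes error for predicting $Y$ from $Z=X+\mathcal N(0,\sigma^2\mathrm{Id})$.

**Corollary 4.** *Suppose that $p_+$ and $p_-$ satisfy log-Sobolev inequalities with constant $B$. On the balanced graph,*
$$\mathbb E\,\mathrm{err}\le C(\kappa)\,\varepsilon_\sigma\Big(1+\frac B{\sigma^2}\Big)\Big(1+\frac{\log(e+dB/\sigma^2)}m\Big). \tag{13}$$
*If the class means are $2\mu$ apart, then $\varepsilon_\sigma\le e^{-\mu^2/(2B+2\sigma^2)}$.*

*Proof.* The log-Sobolev inequality implies
$$\mathrm{KL}(\nu*\varphi\,\|\,p_y*\varphi)\le\frac B{B+\sigma^2}\,\mathrm{KL}(\nu\,\|\,p_y)\qquad\text{for all }\nu.$$
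This is the forward step in the analysis of the proximal sampler [5]. Sampling from the posterior cannot increase divergence, so we may take $\rho=B/(B+\sigma^2)$.

Each class has covariance at most $B\cdot\mathrm{Id}$, so $I\le\log2+\frac d2\log(1+B/\sigma^2)$. Given the noisy point $Z$, the labels $Y_0,Y_1$ are independent draws from the posterior. Hence

$$\varepsilon_\sigma\le\varepsilon\le2\varepsilon_\sigma. \tag{14}$$

Theorem 3 now gives (13). By Herbst's argument [9], within each class the projections of $Z$ on unit vectors are sub-Gaussian with variance parameter $B+\sigma^2$. The hyperplane bisecting the two means gives the last claim. $\square$

The two classes may have unrelated shapes. For fixed $B,\sigma,\kappa$ and $m=1$, one label per class gives a vanishing error as soon as $\mu^2-2(B+\sigma^2)\log\log d\to\infty$. For $m\ge\log d$ the bound does not depend on the dimension.

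## 4 Two Gaussians in High Dimensions

We turn to the model in the experiments of [12]: two equally likely classes with $p_\pm=\mathcal N(\pm\mu e_1,\mathrm{Id})$. We keep $l$ and $\sigma$ fixed, and let $\mu\ge0$ and $m$ depend on $d$. Constants depend on $\sigma$. We show below that

$$\varepsilon\asymp e^{-2\mu^2/(2+\sigma^2)}\ \ \text{(Gaussian graph)},\qquad\varepsilon\asymp\frac{e^{-\mu^2/(2+2\sigma^2)}}{1+\mu}\ \ \text{(balanced graph)}. \tag{15}$$

**Theorem 5.** *For this mixture and either graph, there are $c_0,C_0>0$, depending only on $\sigma$, such that as $d\to\infty$:*

*(a) if $\varepsilon\to0$ and $\varepsilon\log d\le c_0(m+\log\log d)$, then $\mathrm{err}\to0$ in probability;*

*(b) if $\varepsilon\log d\ge C_0(m+\log\log d)$, then $\mathrm{err}^*\to1/2$ in probability.*

*In particular, for $m=1$ the transition occurs within a bounded distance of*
$$\mu^2=\begin{cases}(1+\sigma^2/2)\,(\log\log d-\log\log\log d)&\text{on the Gaussian graph,}\\[2pt]2(1+\sigma^2)\,(\log\log d-\tfrac32\log\log\log d)&\text{on the balanced graph.}\end{cases}$$

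So the leading constant in the condition following Corollary 4 cannot be improved. Part (b) also shows that when $m=o(\log d)$, no bound of the form $C\varepsilon_\sigma$ holds in all dimensions.

On both graphs the coordinates of the walk move independently. In this section $\rho=1/(1+\sigma^2)$. Each of the last $d-1$ coordinates is a Gaussian autoregression with coefficient $\rho$. Its stationary variance is $v=1/(1+\rho)$ on the Gaussian graph and $v=1$ on the balanced graph.

### 4.1 The Informative Coordinate

**Lemma 6.** *For $d=1$ and either graph, (15) holds, and (6) holds with $A=A(\sigma)$. If $x=\pm\mu+\zeta$, then $\sup_{x'}k_1(x,x')\le Ce^{\zeta^2}$ and $D(x)/V\ge ce^{-\zeta^2/2}$.*

*Proof.* We have $(p*\varphi)(z)\ge c\exp(-(z\mp\mu)^2/(2+2\sigma^2))$. The Cauchy–Schwarz inequality then gives $\varphi(z-x)\le Ce^{\zeta^2/2}(p*\varphi)(z)$ for all $z$. Both pointwise bounds follow, using on the Gaussian graph that $V\le1$ and that $D$ is a multiple of $p*\varphi$. On the balanced graph, (15) follows from (14), and (6) from the proofs of Theorem 3 and Corollary 4.

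On the Gaussian graph, put $D_y(x)=\int W(x,x')p_y(x')dx'$. Up to a common normalization, the stationary law is $p_y(D_++D_-)$ and the law of an edge is $p_y(x)p_{y'}(x')W(x,x')$. The mass $b=\int p_+D_-$ of crossing edges equals $e^{-2\mu^2/(2+\sigma^2)}\int p_+D_+$. This gives (15).

Let $h$ depend only on $x$. The walk on a single class is the autoregression above, whose gap is $1-\rho$. So there are constants $a_\pm$ with $\int(h-a_y)^2p_yD_y\le C\mathcal E(h)$. On the half-line $yx>0$ we have $p_{-y}\le p_y$ and $D_{-y}\le D_y$.

The measure $p_+(x)p_-(x')W(x,x')/b$ is Gaussian. Its mean is $\frac{\mu\sigma^2}{2+\sigma^2}(1,-1)$, and its covariance does not depend on $\mu$. It therefore gives mass at least $c$ to the quadrant $x>0>x'$. Integrating
$$(a_+-a_-)^2\le3\big[(a_+-h(x))^2+(h(x)-h(x'))^2+(h(x')-a_-)^2\big]$$
over this quadrant gives $b(a_+-a_-)^2\le C\mathcal E(h)$. Splitting the line at $0$,
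$$\int(h-a_+)^2p_+D_-\le\int(h-a_+)^2p_+D_++2\int(h-a_-)^2p_-D_-+2b(a_+-a_-)^2\le C\mathcal E(h).$$
With the symmetric estimate, this proves (6) for such $h$. For a general $h(x,y)$, apply it to $Ph$, and use $\|h-Ph\|_2^2\le\mathcal E(h)$ and $\mathcal E(Ph)\le\mathcal E(h)$. $\square$

From now on $k_t^\circ,\gamma,\lambda,\psi$ refer to this one-dimensional walk. It has the same $\varepsilon$ as the full walk, and $\gamma\asymp\varepsilon$ by Lemma 2.

### 4.2 Signal and Noise

Both of our lower bounds use the following observation.

**Lemma 7.** *Let the classes be equally likely. Suppose that a strictly increasing function $\tilde F$ of $F$ satisfies $\tilde F-F_0\to0$ in probability. Suppose that, given the labeled points, $F_0$ is independent of $Y$, and that*
$$\lim_{\delta\to0}\ \limsup_{d\to\infty}\ \mathbb E\sup_\theta\Pr\big[\,|F_0-\theta|\le\delta\mid x_1,\dots,x_l\big]=0. \tag{16}$$
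*Then $\mathrm{err}^*\to1/2$ in probability.*

*Proof.* Always $\mathrm{err}^*\le1/2$. Given the labeled points, every $\theta$ satisfies
$$\Pr[Y(\tilde F-\theta)<0]\ge\tfrac12\Pr[|F_0-\theta|>\delta]-\Pr[|\tilde F-F_0|>\delta].\qquad\square$$

*Proof of Theorem 5.* Rescale $F$ so that $\sum|c_i|=1$. Let $x$ be the test point, let $x^\perp$ denote its last $d-1$ coordinates, and set
$$Z_i=\frac{\langle x^\perp,x_i^\perp\rangle}{\sqrt{d-1}},\qquad Q_i=\frac{\|x^\perp\|^2+\|x_i^\perp\|^2}{2(d-1)},\qquad s_t=\rho^t\sqrt{d-1}.$$
Let $T\asymp\log d$ be the integer with $\rho<s_T\le1$, and let $L=\log\log d$. By Mehler's formula, $k_t(x,x_i)=k_t^\circ(x,x_i)M_t^i$, where
$$M_t^i=(1-\rho^{2t})^{-(d-1)/2}\exp\frac{s_tZ_i-s_t^2Q_i}{v(1-\rho^{2t})}.$$

We work on the event where $|Z_i|\le R$, $|Q_i-1|\le d^{-1/4}$, and the first coordinates of $x$ and the $x_i$ are within $R$ of their class means. Its probability tends to one as $d\to\infty$ and then $R\to\infty$. Constants on this event may depend on $R$. Since $v\le1$ and $-\log(1-u)\le u/(1-u)$, we have $\log M_t^i\le Cs_t-s_t^2/4$. For $t\ge T$ we have $|\log M_t^i|\le Cs_t$. Thus

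$$M_t^i\le Ce^{-s_t^2/8}\ \ (t\ge1),\qquad M_t^i\ge c\ \text{ and }\ |M_t^i-1|\le C\rho^{t-T}\ \ (t\ge T). \tag{17}$$

Because $\sum c_i=0$, we can write $F=F'+F''$, where
$$F'=\sum_ic_i\sum_{t\ge1}w_t(M_t^i-\mathbf 1_{t\ge T}),\qquad F''=\sum_ic_i\sum_{t\ge1}w_t\,(k_t^\circ(x,x_i)-1)M_t^i.$$
For $t\ge2$ we have $k_t^\circ(x,x_i)=\langle k_1^\circ(x,\cdot),P^{t-2}k_1^\circ(x_i,\cdot)\rangle$. By Lemma 6, both $k_1^\circ(x,\cdot)$ and $k_1^\circ(x_i,\cdot)$ are bounded by $C$. So spectral bounds on the one-dimensional walk give pointwise bounds on $k_t^\circ(x,x_i)$.

*Part (a).* Here $\gamma\to0$. Put $\alpha=\max\{\rho,1-1/A\}$. Lemma 2 gives
$$|k_t^\circ(x,x_i)-1-\lambda^t\psi(x)\psi(x_i)|\le C\alpha^t.$$
It also gives $\psi-y\to0$ in $L^2(\pi)$. By the lower bound on $D/V$ in Lemma 6, this convergence holds in probability under the data distribution too. So, with probability tending to one, $Yc_i\psi(x)\psi(x_i)\ge|c_i|/2$ for all $i$. Since $w_t$ is nondecreasing, (17) yields
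$$YF\ge cS-CS',\qquad S=\sum_{t\ge T}w_t\lambda^t,\qquad S'=\sum_{t\ge T}w_t\alpha^{t-T}.$$
It remains to show that $S/S'\to\infty$. For small $c_0$, one of two cases holds.

- *$m\le L$ and $\gamma T\le L/4$.* The sequences $w_{T+j}$ and $(\lambda/\alpha)^j$ are nondecreasing in $j$. So they are nonnegatively correlated under the geometric law $(1-\alpha)\alpha^j$. This gives $S/S'\ge(1-\alpha)\lambda^T/\gamma\ge ce^{-L/2}T/L\to\infty$.
- *$m>L$ and $\gamma T\le m/12$.* With $z=1-4\gamma\ge\alpha$, we have
$$S'+\sum_{0\le t<T}w_t\le z^{-T}(1-z)^{-m}\le e^{8\gamma T}(4\gamma)^{-m}\le(2\gamma)^{-m}.$$
Hence $S\ge\gamma^{-m}-(2\gamma)^{-m}$, and $S/S'\ge2^m-1\to\infty$.

*Part (b).* Let $\eta=\min\{\gamma,1-\rho\}$, so that $\eta\ge c\varepsilon$. For large $C_0$ we have $\eta T\ge2(m+L)$. Then $w_t\le w_T$ for $t\le T$, and $w_t\le w_T(1+\eta/2)^{t-T}$ for $t\ge T$. Also $|k_t^\circ(x,x_i)-1|\le C(1-\eta)^t$. For $t<T$ we use $(1-\eta)^t\le C(1-\eta)^Ts_t$. Together with (17), these bounds give
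$$|F''|/w_T\le C(1-\eta)^T/\eta\le CTe^{-2L}\to0.$$

Let $M(s,z)=\exp(sz/v-s^2(1/v-1/2))$. For each fixed integer $j$, we have $M^i_{T+j}-M(s_{T+j},Z_i)\to0$. The quantities $M(s_t,Z_i)$ also obey (17), and $(1+\eta/2)\rho\le\rho(3-\rho)/2<1$. By dominated convergence in $j$, $F/w_T-F_0\to0$ in probability, where
$$F_0=\sum_ic_i\Psi(Z_i),\qquad\Psi(z)=\sum_{t\ge1}\frac{w_t}{w_T}\big(M(s_t,z)-\mathbf 1_{t\ge T}\big).$$

Given the labeled points, $(Z_i)$ is a centered Gaussian vector independent of $Y$, and its covariance tends to the identity in probability. The function $\Psi$ is increasing, and the term $t=T$ shows that $\Psi'\ge c(R)$ on $[-R,R]$. Choose $i$ with $|c_i|\ge1/l$ and condition on the other $Z_j$. This bounds the expectation in (16) by $\Pr[\max_i|Z_i|>R]+Cl\delta/c(R)+o(1)$. Lemma 7 applies.

The formulas for $m=1$ follow by substituting (15). $\square$

The proof shows where the double logarithm comes from. For two independent points, $k_t$ is nearly zero until the time $T\asymp\log d$, at which the noise coordinates mix abruptly. This is an instance of the cutoff phenomenon [6]. For $m=1$, the cutoff window contributes noise of order one, and the class information that outlives it contributes $\lambda^T/\gamma$. The exit time must therefore be about $\log d/\log\log d$, and it grows exponentially in $\mu^2$.

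## 5 Keeping the Graph Unbalanced

On the Gaussian graph, Theorem 3 concerns points drawn from $\pi$. In high dimension $\pi$ can be almost singular to $p$. Theorem 5 shows that this does no harm for Gaussian data. We now show that for other data it can ruin the method.

Keep the first coordinate as in Section 4. Let the others be i.i.d. with a fixed density $q$ on $[0,1]$, independently of the first coordinate and the class. Let $j_t$ be the transition densities of the Gaussian graph built on $q$, and set
$$\Lambda_t=\iint\log j_t(a,a')\,q(da)\,q(da').$$

There are smooth positive densities $q$ with $\Lambda_t>0$ for some $t$. Indeed, take first a law on two points with unequal masses. Then $j_t=1+\beta^t\,\omega\otimes\omega$ with $0<\beta<1$, where $\omega$ has stationary mean zero. The two degrees differ, so $\int\omega\,dq\ne0$. Hence $\Lambda_t=\beta^t(\int\omega\,dq)^2+O(\beta^{2t})>0$ for large $t$. For fixed $t$, $\Lambda_t$ is weakly continuous in $q$, so nearby smooth densities inherit the property.

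**Theorem 8.** *Suppose that $\Lambda_t>0$ for some $t$. Use the Gaussian graph with $m=1$ and one label per class. If $\mu=o(d^{1/4})$, then $\mathrm{err}^*\to1/2$ in probability.*

*Proof.* The kernel $j_1$ is bounded above and away from zero. So each $\log j_t$ is bounded, and $|j_t-1|\le C_1\alpha^t$ for some $\alpha<1$. Thus $\Lambda=\max_t\Lambda_t>0$ is attained on a finite set $\mathcal T$. Choose $t_0>\max\mathcal T$ with $C_1\alpha^{t_0}\le\Lambda/2$.

Write $k_t(x,x_i)=k_t^\circ(x,x_i)M_t^i$, where $M_t^i$ is now the product of $j_t$ over the last $d-1$ coordinates. For $t\ge t_0$ we have $M_t^i\le e^{d\Lambda/2}$ and $|M_t^i-1|\le Cd\alpha^te^{d\Lambda/2}$. As in Section 4, $\sum_t|k_t^\circ(x,x_i)-1|=O_P(1/\gamma)=O_P(e^{\mu^2})$. The terms $t\ge t_0$ therefore contribute at most $e^{d\Lambda/2+o_P(d)}$ in absolute value to $G(x,x_i)$.

For $t<t_0$ we have $\log M_t^i=d\Lambda_t+O_P(\sqrt d)$. We also have $|\log k_t^\circ(x,x_i)|=O_P(1+\mu^2)$. The upper bound here comes from Lemma 6. The lower bound comes from $k_1^\circ(a,a')\ge ce^{-(a-a')^2/2\sigma^2}$ and Jensen's inequality, since the stationary second moment is $O(1+\mu^2)$. As $\mu^2=o(\sqrt d)$, we obtain

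$$\log G(x,x_i)=A_i+o_P(\sqrt d),\qquad A_i=\max_{t\in\mathcal T}\log M_t^i,\qquad i=1,2. \tag{18}$$

Condition on the labeled points, and let $t,t'\in\mathcal T$. Each of $\log M_t^i$ and $\log M_t^1-\log M_{t'}^2$ is a sum of independent bounded variables. By the law of large numbers, its conditional variance divided by $d$ converges in probability to a constant. This constant is positive. Otherwise the density $j_t(\cdot,a)$ would not depend on $a$, which forces $j_t=1$ and contradicts $\Lambda_t>0$. By the Berry–Esseen theorem, each of these sums lies in any given interval of length $\delta\sqrt d$ with conditional probability at most $C\delta+o_P(1)$, uniformly over intervals.

In particular, $|A_1-A_2|/\sqrt d$ stays away from zero in probability. Take $y_1=1$ and rescale so that $F=G(\cdot,x_1)-G(\cdot,x_2)$. By (18),
$$\frac{\operatorname{sign}(F)\log(1+|F|)}{\sqrt d}=F_0+o_P(1),\qquad F_0=\frac{\operatorname{sign}(A_1-A_2)\max(A_1,A_2)}{\sqrt d}.$$
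The variable $F_0$ is independent of $Y$ given the labeled points, and the Berry–Esseen bound gives (16). Lemma 7 completes the proof. $\square$

In this model, assigning each point the class of the nearer labeled point already succeeds when $\mu/d^{1/4}\to\infty$. So on the Gaussian graph, infinitely many unlabeled points do not improve the order of the separation needed. A smooth positive $q$ satisfies a log-Sobolev inequality, however. By Corollary 4, the balanced graph classifies the same data with vanishing error once $\mu^2\ge2(1+\sigma^2)\log\log d$.

## 6 Discussion

The predictor of Laplacian regularization varies only by $O(1/n)$ over the unlabeled points, but this variation can carry nearly all the class information. On the balanced graph it does so whenever the walk mixes within the classes much faster than it exits them. The mean of the predictor is then a good threshold, and the class sizes need not be known. The proof of Theorem 1 also shows how to avoid subtracting nearly equal numbers: one solves for $F_n$ directly, as Poisson learning [3] does.

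The Gaussian experiments of [12] turn out to be a favorable case for the usual graph. Changing only the law of the irrelevant features raises the separation it needs from order $\sqrt{\log\log d}$ to order at least $d^{1/4}$. Balancing the degrees removes this sensitivity for log-Sobolev classes.

The iterated Laplacian was proposed in [12], and studied in [14], with an order above $d/2$, which is what continuity of the limit requires. At a fixed bandwidth, classification needs far less. Order $\log d$ gives the dimension-free bound in (13), and Theorem 5 shows that this order is necessary for the population predictor.

Several questions remain open. We give no bound on the number of unlabeled points needed to approach the limit, and at a fixed bandwidth it may be exponential in $d$. We have not proved Theorem 1 for $m\ge2$ with unbounded support. It would also be useful to know whether nearest-neighbor graphs, whose degrees are only partly equalized, behave like the balanced graph or like the Gaussian one.
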